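\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Lb}{\bar L}
\newcommand{\Lc}{\bar L_{\mathrm{cen}}}
\newcommand{\Lt}{\bar L_{\mathrm{top}}}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{How Much Coordination Does Wireless\\ Device-to-Device Caching Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When devices are spread uniformly over a cell, independent random caching supports about as many simultaneous device-to-device links as centralized placement. We ask whether this remains true in an arbitrary network. We consider one-hop unicast delivery of whole files, with independent, identically distributed requests from a library of $m$ files whose popularity ranking is known. Interference follows the protocol model on any graph, or the SINR model with any gains, power control and a threshold above $1$.

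For every popularity distribution we determine, within an absolute constant, the largest factor by which centralized placement can beat the best common caching distribution in the expected number of active links. For Zipf requests with a fixed exponent $\gamma_r$, this factor is $\Theta(1)$ if $\gamma_r\ge1$ and $\Theta((\log m)^{1-\gamma_r})$ if $0<\gamma_r<1$. For the worst popularity distribution it is $\Theta(\log m/\log\log m)$. One caching distribution, which depends on neither the network nor the popularity values, meets all three bounds. If a controller may divide the devices into $D$ classes with separate caching distributions, the factor for $0<\gamma_r<1$ becomes $\Theta((1+(\log m)/D)^{1-\gamma_r})$.
\end{abstract}

\section{Introduction}

A small number of video files generates much of the traffic in a cellular network. If mobile devices store these files, they can deliver them to each other over short device-to-device (D2D) links, and many such links can share one frequency. The files must be chosen before the requests arrive. A controller that knows the network can make this choice for each device, but its plan is of little use once the devices move. It is much simpler to let every device draw a file at random from a common distribution.

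Golrezaei, Dimakis and Molisch \cite{GDM} compared these two options by the expected number of links that can be active together. Their users are uniform in a square and request files according to a Zipf distribution with exponent $\gamma_r$. They found that random caching from a second Zipf distribution has the optimal scaling for $\gamma_r>1$, and is within a factor $m^\epsilon$ of it for $\gamma_r<1$, where $m$ is the library size. For $\gamma_r=1$ they used a centralized placement. Ji, Caire and Molisch \cite{JCM} optimized the caching distribution and obtained the throughput-outage scaling on a grid. Lee, Molisch and Ji \cite{LMJ} treated uniformly placed users with a physical channel model and power control.

In these networks all neighborhoods look alike, so the caching distribution can be tuned to one neighborhood size. Real deployments have crowds, empty areas and walls. This paper asks how much of the success of random caching is due to uniformity: \emph{over all networks, how much can be gained by coordinating the caches?} The best centralized value of a general network has no usable formula, so we compare the two policies directly, network by network.

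Our main result reduces the question to a single user. Suppose that, for every $k$, a user with $k$ randomly filled caches nearby finds its file at least $\rho$ times as often as it would if those caches held the $k$ most popular files. Then random caching achieves $\Omega(\rho)$ times the centralized optimum in \emph{every} one-hop unicast network under the protocol model, or under the SINR model with threshold above $1$. For the best caching distribution this guarantee is tight up to a constant.

For Zipf requests it follows that coordination is worth at most a constant factor if $\gamma_r\ge1$. If $0<\gamma_r<1$, it is worth $\Theta((\log m)^{1-\gamma_r})$ in the worst network. In that regime we also find the whole tradeoff between performance and the number of user classes that a controller may distinguish. To our knowledge, these are the first guarantees for random caching against the centralized optimum that hold in every network with interference.

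Section~\ref{sec:model} describes the model, Section~\ref{sec:analysis} states the four theorems, and Section~\ref{sec:disc} discusses related work and open problems. All proofs are in the appendices.

\section{Model and Setup}\label{sec:model}

The library is $[m]=\{1,\dots,m\}$, with popularities $f_1\ge\dots\ge f_m>0$ that sum to $1$. We write
\[
F(k)=\sum_{j\le k}f_j,\qquad H_k=\sum_{j\le k}\frac1j,\qquad H=H_m=\Theta(\log m).
\]
The Zipf distribution with exponent $\gamma$ gives file $j\in[m]$ a probability proportional to $j^{-\gamma}$.

Let $T$ be the finite set of users that have a cache, and $V$ the finite set of users that make a request. In \cite{GDM} both sets contain all users. User $t\in T$ stores one file $\omega_t$. User $v\in V$ requests a file $c_v$ drawn from $f$, independently of the other requests and of the caches. A \emph{link} is a pair $(v,t)\in V\times T$ with receiver $v$ and transmitter $t$.

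A \emph{network} consists of $V$, $T$ and a family $\cF$ of sets of links, called \emph{schedules}. These are the sets that interference allows to be active together. We assume that some schedule is nonempty, and that:
\begin{itemize}
\item[(A1)] Every subset of a schedule is a schedule. No receiver and no transmitter occurs twice in a schedule.
\item[(A2)] Two schedules with the same set of receivers and the same set of transmitters are equal.
\end{itemize}

Both standard interference models \cite{GK} have these properties when delivery is unicast. In the \emph{protocol model} on any graph, the transmitter of an active receiver is its only transmitting neighbor, which gives (A2). In the \emph{SINR model}, take any gains $g_{vt}\ge0$, positive noise and a threshold above $1$, and let each schedule choose its own powers $\pi_t$. Suppose that two different schedules $v\mapsto\sigma(v)$ and $v\mapsto\tau(v)$ use the same receivers and transmitters. Under the powers of $\sigma$, each receiver hears its own transmitter more strongly than any other. Hence
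\[
\prod_v\pi_{\sigma(v)}\,g_{v\sigma(v)}>\prod_v\pi_{\tau(v)}\,g_{v\tau(v)}.
\]
The powers cancel. Exchanging $\sigma$ and $\tau$ gives the opposite inequality, so (A2) holds.

A \emph{planar network} is the protocol model for distinct users in the plane, two users being neighbors if they are within a common distance $r$. This is the model of \cite{GDM} with arbitrary positions. A user never forms a link with itself.

For a set $G$ of links, let $\Phi(G)$ be the size of a largest schedule contained in $G$. As in \cite{GDM}, the number of active links is
\[
L=\Phi\big(\{(v,t):c_v=\omega_t\}\big).
\]
Thus scheduling is optimal under every policy, and only the placement varies. We compare three kinds of placement.
\begin{itemize}
\item \emph{Centralized.} $\Lc$ is the maximum of $E[L]$ over all placements $\omega$. The controller knows the network and $f$, but not the requests.
\item \emph{Distributed.} $\Lb(p)$ is the value of $E[L]$ when all users draw their files independently from a distribution $p$.
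\item \emph{$D$ classes.} The controller chooses $D$ distributions and assigns one of them to each user. Users then draw independently. $\Lb_D$ is the largest value of $E[L]$ obtained in this way.
\end{itemize}
In particular $\Lb_1=\max_p\Lb(p)$ and $\Lb_D\le\Lb_m=\Lc$. A policy with $D$ classes gives each user $\log_2D$ bits of individual instruction.

\section{Analysis}\label{sec:analysis}

\subsection{Finding the gain from coordination}

For a caching distribution $p$, define
\begin{equation}\label{eq:rho}
h_p(k)=\sum_{j=1}^mf_j\min(1,kp_j),\qquad
\rho(p)=\min_{1\le k\le m}\frac{h_p(k)}{F(k)},\qquad
\rho^*=\max_p\rho(p).
\end{equation}
The probability that a request is found among $k$ random caches lies between $(1-1/e)h_p(k)$ and $h_p(k)$. With $k$ coordinated caches it is $F(k)$. So $\rho(p)\le1$ measures how well $p$ serves one user who does not know how many neighbors it has. The definition involves no interference and no competition for transmitters. Our first theorem shows that these effects change the worst case only by a constant factor.

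\begin{theorem}\label{th:1}
For every popularity distribution $f$:
\begin{itemize}
\item[i)] \textbf{Upper bound:} There is a planar network, in which only some users make requests, such that $\Lb(p)\le2\rho^*\Lc$ for every $p$.
\item[ii)] \textbf{Achievability:} In every network satisfying (A1) and (A2), and for every $p$,
\[
\Lb(p)\ge\frac{\rho(p)}{1802}\,\Lc .
\]
\end{itemize}
\end{theorem}

Hence the supremum of $\Lc/\Lb_1$ over networks is $\Theta(1/\rho^*)$. In part (i) the distribution may be tailored to the network, while in part (ii) one distribution serves all networks. Appendix~\ref{app:1} contains the proof. Its main step turns the schedules of an arbitrary centralized placement into schedules for random caches.

To apply the theorem, let $p^\circ$ be the average of the three Zipf distributions with exponents $0$, $1$ and $2$. Sampling from $p^\circ$ requires only the ranking of the files. Since $3\zeta(2)<5$,
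\begin{equation}\label{eq:p0}
p^\circ_j\ge\max\Big\{\frac1{3m},\ \frac1{3jH},\ \frac1{5j^2}\Big\}.
\end{equation}
We begin with high content reuse.

\begin{theorem}\label{th:2}
Let the requests be Zipf with exponent $\gamma_r\ge1$, and let $p$ be either $p^\circ$ or a Zipf distribution with exponent $\gamma_c>1$. In every network satisfying (A1) and (A2),
\[
\Lb(p)=\Omega(1)\,\Lc .
\]
The constant is absolute for $p^\circ$ and depends only on $\gamma_c$ otherwise. For $p^\circ$ the same holds when $\gamma_r=0$.
\end{theorem}

The proof is in Appendix~\ref{app:2}. By conditioning on the positions, the theorem applies to the random geometric graph of \cite{GDM} at every collaboration distance. In particular, Zipf caching matches the order of the centralized strategy used there for $\gamma_r=1$.

With low content reuse, coordination can change the order.

\begin{theorem}\label{th:3}
Let the requests be Zipf with exponent $0<\gamma_r<1$. For $D\ge1$ put $\delta=\min(1,D/H)^{1-\gamma_r}$. With constants that depend only on $\gamma_r$:
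\begin{itemize}
\item[i)] \textbf{Upper bound:} There is a planar network, in which every user caches and requests, such that $\Lb_D=O(\delta)\,\Lc$.
\item[ii)] \textbf{Achievability:} In every network satisfying (A1) and (A2), $\Lb_D=\Omega(\delta)\,\Lc$. For $D=1$ the distribution $p^\circ$ achieves this.
\end{itemize}
\end{theorem}

The network in part (i) consists of clusters of $\Theta(\log m)$ different sizes. Each size calls for a different part of the library, and a common distribution must divide its mass among these parts. The theorem shows that $\Theta(\log m)$ classes, or $\log_2\log m+O(1)$ bits per user, are necessary and sufficient for a constant fraction of $\Lc$ in all networks. Naming a file takes $\log_2m$ bits. See Appendix~\ref{app:3} for the proof.

Finally, we drop the Zipf assumption.

\begin{theorem}\label{th:4}
For all sufficiently large $m$, with absolute constants:
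\begin{itemize}
\item[i)] \textbf{Upper bound:} There are a popularity distribution and a planar network, in which every user caches and requests, such that $\Lb_1=O\big(\frac{\log\log m}{\log m}\big)\Lc$.
\item[ii)] \textbf{Achievability:} For every popularity distribution and every network satisfying (A1) and (A2), $\Lb(p^\circ)=\Omega\big(\frac{\log\log m}{\log m}\big)\Lc$.
\end{itemize}
\end{theorem}

This is proved in Appendix~\ref{app:4}.

\section{Discussion and Conclusions}\label{sec:disc}

Placement in an arbitrary topology was studied under the name FemtoCaching \cite{femto}. There the link rates are fixed, the objective is submodular, and a centralized greedy algorithm is within a factor $2$ of optimal. That approach needs the topology, and our function $\Phi$ is not submodular in general. Maddah-Ali and Niesen \cite{MAN} showed that decentralized placement loses only a constant factor for coded delivery over a single shared link. Theorem~\ref{th:1} is a guarantee of this kind for uncoded D2D delivery, valid in all networks at once.

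The result depends on the presence of interference. Suppose that links do not interfere, and that the only constraint is one link per transmitter and per receiver. Then (A1) holds but (A2) can fail. Appendix~\ref{app:A2} gives such a system in which coordination gains $\Omega(\log m/\log\log m)$ for each fixed $0<\gamma_r<1$. This is more than Theorem~\ref{th:3} allows. So the hit probabilities in \eqref{eq:rho} do not suffice without (A2), and interference \emph{lowers} the worst-case value of coordination.

The achievability results extend to larger caches, of equal or unequal sizes, whose slots are filled independently. Treat each slot as a transmitter, and allow at most one slot of each user in a schedule. Properties (A1) and (A2) are preserved.

Our results concern orders of growth. The constant $1802$ is not optimized and is too large to predict performance for realistic libraries. Its best value is open. So is the corresponding question for multicast delivery, where (A1) fails, and for receivers that cancel interference, where (A2) can fail.

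\appendices

\section{Proof of Theorem 1}\label{app:1}

The first part follows from the minimax theorem. For the second part, we use a flow to translate the files of a centralized placement into labels. We represent random caching by a set of independent tokens, and add to it the tokens that describe a centralized schedule. We then discard added tokens until each remaining one is needed. If random caching were poor, many tokens would remain. A counting argument shows that this is unlikely. The idea of pruning a planted set and recovering it from its union with a random set is the minimum fragment method of Park and Pham \cite{PP}, which builds on \cite{ALWZ}. We use no result of those papers.

\subsection{Upper bound}

Consider $k+1$ users that are all neighbors of each other, only one of whom makes a request. The centralized value of this cluster is $F(k)$. Under $p$ its value is $\sum_jf_j(1-(1-p_j)^k)\le h_p(k)$.

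Each $h_p(k)$ is continuous and concave in $p$. By the minimax theorem there is a probability vector $(\lambda_1,\dots,\lambda_m)$ with $\sum_k\lambda_kh_p(k)/F(k)\le\rho^*$ for all $p$. For each $k$ take $\lfloor2m\lambda_k/F(k)\rfloor$ clusters of size $k+1$, and place all clusters out of range of each other. Then $\Lb(p)\le2m\rho^*$ for every $p$, while $\Lc\ge\sum_k(2m\lambda_k-1)=m$. This proves part (i).

\subsection{Replacing each file by a random file}

Let $\Lt$ be the value of $E[L]$ when every user caches file $1$. We prove a statement more general than part (ii), because it is needed again for Theorem~\ref{th:3}.

\begin{proposition}\label{pr:main}
Let $P_1,\dots,P_m$ be distributions on $[m]$, and let $0<\rho\le1$ satisfy
\begin{equation}\label{eq:cut}
\sum_{j=1}^mf_j\min\Big(1,\sum_{i\in I}P_i(j)\Big)\ge\rho\sum_{i\in I}f_i
\qquad\text{for all }I\subseteq[m].
\end{equation}
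In a network satisfying (A1) and (A2), fix an optimal centralized placement $\omega$. Let $\Lb'$ be the value of $E[L]$ when each user $t$ instead draws its file independently from $P_{\omega_t}$. Then
\[
\Lc\le\frac{1799}{\rho}\,\Lb'+3\Lt .
\]
\end{proposition}

The next five subsections prove the proposition.

\subsection{Labels}

Consider a flow problem with a source, a sink and two copies of $[m]$. The arc from the source to $i$ has capacity $\rho f_i$. The arc from $i$ to $j$ has capacity $f_jP_i(j)$. The arc from $j$ to the sink has capacity $f_j$. If a cut has the subset $I$ of the first copy on its source side, its capacity is at least $\rho\sum_{i\notin I}f_i$ plus the left side of \eqref{eq:cut}. This is at least $\rho$. So there is a flow $\varphi\ge0$ with
\[
\sum_j\varphi(i,j)=\rho f_i,\qquad \varphi(i,j)\le f_jP_i(j),\qquad \sum_i\varphi(i,j)\le f_j .
\]

Put $N=\lceil256/\rho\rceil\le257/\rho$. A \emph{label} is a pair $a=(j,b)\in[m]\times[N]$, and we write $f_a=f_j$ and $P_i(a)=P_i(j)$. Independently for each $v\in V$, draw a request $c_v$ together with a label $\ell_v$ according to
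\[
\Pr[c_v=i,\ \ell_v=(j,b)]=\frac{\varphi(i,j)}{\rho N}.
\]
The request $c_v$ has distribution $f$, and
\begin{equation}\label{eq:label}
\Pr[c_v=i,\ \ell_v=a]\le\frac{f_aP_i(a)}{256},\qquad \Pr[\ell_v=a]\le\frac{f_a}{256}.
\end{equation}
Let $M$ be a largest schedule in $\{(v,t):c_v=\omega_t\}$, so that $E|M|=\Lc$. Here and below, ties are broken by a fixed rule.

\subsection{Tokens and random caching}

There are three kinds of tokens, each with a weight:
\begin{itemize}
\item a \emph{request token} $x(v,a)$ of weight $f_a$, for every $v\in V$ and label $a$;
\item a \emph{cache token} $y(t,a)$ of weight $P_{\omega_t}(a)$, for every $t\in T$ and label $a$;
\item a \emph{spare token} $z(v)$ of weight $f_1$, for every $v\in V$.
\end{itemize}
Write $q_u$ for the weight of token $u$. Let $W$ contain each token $u$ with probability $q_u$, independently of the other tokens and of all $(c_v,\ell_v)$. For a set $Z$ of tokens, define
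\begin{align*}
\Phi_1(Z)&=\Phi\big(\{(v,t):x(v,a)\in Z\text{ and }y(t,a)\in Z\text{ for some }a\}\big),\\
\Phi_2(Z)&=\Phi\big(\{(v,t):z(v)\in Z\}\big),
\end{align*}
and $\Psi=\Phi_1+\Phi_2$. We claim that
\begin{equation}\label{eq:null}
E[\Phi_1(W)]\le N\Lb',\qquad E[\Phi_2(W)]=\Lt .
\end{equation}
The second statement holds because $z(v)\in W$ has the same probability as $c_v=1$.

For the first, Lemma~\ref{le:phi}(i) lets us treat the $N$ values of $b$ separately. For one value of $b$, each receiver $v$ has a random set $X_v$ of files and each transmitter $t$ has a random set $Y_t$. The link $(v,t)$ is present if these sets meet. For any set $J$ of files, $\Pr[X_v\cap J\ne\emptyset]\le\sum_{j\in J}f_j$. Condition on all $Y_t$ and apply Lemma~\ref{le:phi}(ii), taking $J=\bigcup_{t\in B}Y_t$ for each $B\subseteq T$. It shows that replacing each $X_v$ by a single draw from $f$ does not decrease $E[\Phi]$. Now condition on these draws and, in the same way, replace each $Y_t$ by a single draw from $P_{\omega_t}$. The resulting expectation is $\Lb'$, which proves \eqref{eq:null}.

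By Lemma~\ref{le:phi}(i), adding one token increases $\Psi$ by $0$ or $1$. Call $u\in Z$ \emph{essential} in $Z$ if $\Psi(Z\setminus\{u\})<\Psi(Z)$. A largest schedule for $\Phi_1(Z)$ is witnessed by one request token and one cache token per link. A largest schedule for $\Phi_2(Z)$ is witnessed by one spare token per link. No token outside these witnesses is essential. So $Z$ has at most $\Phi_1(Z)$ essential request tokens, at most $\Phi_1(Z)$ essential cache tokens, and at most $\Phi_2(Z)$ essential spare tokens.

\subsection{Pruning the centralized schedule}

Give each link $(v,t)\in M$ the three tokens $x(v,\ell_v)$, $y(t,\ell_v)$ and $z(v)$. By (A1), different links receive different tokens. Let $A$ be the set of all these tokens, so that $\Psi(W\cup A)\ge2|M|$. Repeat the following step for as long as possible:
\begin{quote}
Find $u\in A$ with $\Psi(W\cup(A\setminus\{u\}))=\Psi(W\cup A)$ and delete it from $A$. If its link is left with only one token in $A$, delete that token as well and declare the link dead.
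\end{quote}
From now on $A$ denotes the final set, $Z=W\cup A$, and $s$ is the number of live links. Every token of $A$ lies outside $W$ and is essential in $Z$. Each live link retains at least two tokens, so it has one of the four \emph{patterns} $xy$, $xz$, $yz$, $xyz$.

The value of $\Psi$ drops only when a link dies, and then by at most $1$. Hence $\Psi(Z)\ge2|M|-(|M|-s)=|M|+s$. On the other hand,
\begin{equation}\label{eq:lip}
\Phi_1(Z)\le\Phi_1(W)+2s,\qquad \Phi_2(Z)\le\Phi_2(W)+s .
\end{equation}
Together these give
\begin{equation}\label{eq:M}
|M|\le\Psi(W)+2s .
\end{equation}
It remains to bound $E[s]$.

\subsection{Probability of an outcome}

Let $Q\subseteq M$ consist of the live links that retain their cache token, and let $R$ be the set of their receivers. The \emph{outcome} of the pruning is the triple $(W,A,R)$. Fix a possible outcome $(w,A,R)$. It determines $s$, which is the number of receivers named by tokens of $A$.

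By (A1), $Q$ is a schedule. Its receivers are $R$, and its transmitters are those named by the cache tokens of $A$. \emph{By (A2), the outcome determines $Q$.} This is the only use of (A2). The outcome therefore forces one event at each of $s$ distinct receivers:
\begin{itemize}
\item If $(v,t)\in Q$ and $y(t,a)\in A$, then $c_v=\omega_t$ and $\ell_v=a$. By \eqref{eq:label} this has probability at most $f_aP_{\omega_t}(a)/256$.
\item If $v\notin R$ and $x(v,a)\in A$, then $\ell_v=a$. This has probability at most $f_a/256$.
\end{itemize}
These events are independent of each other and of $W$.

Obtain $A'$ from $A$ by removing the spare token of every link that retains its request token. For one live link, the product of the weights of its tokens in $A'$ is
\[
f_aP_{\omega_t}(a)\ \text{ for }xy\text{ and }xyz,\qquad
f_1P_{\omega_t}(a)\ \text{ for }yz,\qquad
f_a\ \text{ for }xz .
\]
Since $f_a\le f_1$, we obtain
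\begin{equation}\label{eq:outcome}
\Pr[\text{outcome}=(w,A,R)]\le256^{-s}\Pr[W=w]\prod_{u\in A'}q_u\le256^{-s}\Pr[W=w\cup A'].
\end{equation}
The last step holds because $A'$ is disjoint from $w$: adding $u\in A'$ to $w$ replaces a factor $1-q_u\le1$ by $q_u$.

\subsection{Counting outcomes}

Fix a set $Z'$ of tokens. Every possible outcome with $w\cup A'=Z'$ can be specified in two stages.

The sets $Z=w\cup A$ and $Z'$ differ only in spare tokens. So $Z'$ determines $\Phi_1(Z)$ and the essential request and cache tokens of $Z$. In the first stage, say for each essential request token whether it is outside $A$ or belongs to a link of pattern $xy$, $xz$ or $xyz$. Say also for each essential cache token whether it is in $A$. There are at most $4^{\Phi_1(Z)}2^{\Phi_1(Z)}=8^{\Phi_1(Z)}$ choices. They determine $A\setminus A'$, and hence $Z=Z'\cup(A\setminus A')$.

In the second stage, say for each essential spare token of $Z$ whether it is in $A'$. There are at most $2^{\Phi_2(Z)}$ choices. Now $A$ and $w=Z'\setminus A'$ are known. So is $R$: it consists of the receivers marked $xy$ or $xyz$, and those whose spare token is in $A'$.

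It follows that the sum of $8^{-\Phi_1(Z)}2^{-\Phi_2(Z)}$ over the possible outcomes with $w\cup A'=Z'$ is at most $1$. Combining this with \eqref{eq:outcome},
\[
E\big[256^{s}\,8^{-\Phi_1(Z)}\,2^{-\Phi_2(Z)}\big]\le\sum_{Z'}\Pr[W=Z']=1 .
\]
By \eqref{eq:lip}, the quantity inside the expectation is at least $2^{\,s-3\Phi_1(W)-\Phi_2(W)}$. Jensen's inequality gives
\[
E[s]\le3E[\Phi_1(W)]+E[\Phi_2(W)].
\]
With \eqref{eq:M} and \eqref{eq:null} we get $\Lc\le7N\Lb'+3\Lt$. Since $7N\le1799/\rho$, Proposition~\ref{pr:main} follows.

\subsection{Completing the achievability proof}

We may assume $\rho(p)>0$. Take $P_i=p$ for all $i$. For $|I|=k\ge1$ the left side of \eqref{eq:cut} is $h_p(k)\ge\rho(p)F(k)$, so \eqref{eq:cut} holds with $\rho=\rho(p)$. Also $\Lb'=\Lb(p)$. It remains to show that $\Lb(p)\ge\rho(p)\Lt$.

Draw caches $\omega'_t$ from $p$, and draw independent uniform variables $U_v\in[0,1]$. Put $G=\{(v,t):U_v\le f_{\omega'_t}\}$. Given $\omega'$, receiver $v$ has a link of $G$ into a nonempty set $B$ with probability $\max_{t\in B}f_{\omega'_t}$. This is at most the probability that $v$ requests a file cached in $B$. So $E[\Phi(G)]\le\Lb(p)$ by Lemma~\ref{le:phi}(ii).

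Now let $V_1=\{v:U_v\le f_1\}$. As a function of $V_1$ alone, choose a largest schedule whose receivers lie in $V_1$. Its expected size is $\Lt$. Given $V_1$, each of its links belongs to $G$ with probability $\sum_jp_jf_j/f_1=h_p(1)/F(1)\ge\rho(p)$. Hence $\Lb(p)\ge\rho(p)\Lt$, and Proposition~\ref{pr:main} gives $\Lc\le1802\,\Lb(p)/\rho(p)$.

\section{Proof of Theorem 2}\label{app:2}

By Theorem~\ref{th:1} it suffices to bound $\rho(p)$ from below. We have $p_j\ge j^{-\gamma_c}/C$ with $C\ge1$. Here $C=\zeta(\gamma_c)$ for Zipf caching, and $(\gamma_c,C)=(2,5)$ for $p^\circ$.

Given $k$, let $J=\lfloor k^{1/\gamma_c}\rfloor$. Then $kp_j\ge1/C$ for $j\le J$, so $h_p(k)\ge F(J)/C$. The ratio $F(k)/H_k$ is the average of $jf_j$ over $j\le k$ with weights $1/j$. For $\gamma_r\ge1$ the sequence $jf_j$ is nonincreasing, so $F(J)/F(k)\ge H_J/H_k$. Moreover,
\[
H_k\le1+\ln k\le1+\gamma_c\ln(J+1)\le(1+\gamma_c)H_J .
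\]
Thus $\rho(p)\ge1/(C(1+\gamma_c))$. For $\gamma_r=0$, \eqref{eq:p0} gives $h_{p^\circ}(k)\ge k/(3m)=F(k)/3$.

\section{Proof of Theorem 3}\label{app:3}

Write $\gamma=\gamma_r$. For the first part we combine clusters of many sizes and apply H\"older's inequality. For the second part we divide the library into $D$ bands, and tell each user only the band of the file that it would hold in the centralized placement.

\subsection{Clusters of many sizes}

Let $k$ range over the powers of two with $1\le k\le m^{(1-\gamma)/2}$, and let $S$ be the number of these values. Then $S\ge\max(1,\frac{1-\gamma}2\log_2m)$, so $H\le1+\ln m\le3S/(1-\gamma)$. Lemma~\ref{le:zipf}(i) with $k=m$ gives $f_1\le m^{\gamma-1}$. Hence $(k+1)F(k)\le2k^2f_1\le2$.

Take a cluster of $k+1$ mutual neighbors, all of whom request. Let them cache the files $1,1,2,\dots,k$. Each user independently finds its request at another user with probability at least $F(k)/2$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the cluster has an active link with probability at least $(k+1)F(k)/4$.

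The network consists of $n_k=\lceil2/((k+1)F(k))\rceil$ such clusters for each $k$, out of range of each other. Then $2\le n_k(k+1)F(k)\le4$, and so $\Lc\ge S/2$.

Now consider any policy with $D$ classes. Let $u_j$ be the sum of the $D$ probabilities given to file $j$, so that $\sum_ju_j=D$. A user with $k$ neighbors finds its request with probability at most $\sum_jf_j\min(1,ku_j)$. By both parts of Lemma~\ref{le:zipf} and H\"older's inequality,
\begin{align*}
E[L]&\le4\sum_k\frac1{F(k)}\sum_jf_j\min(1,ku_j)
\le4\sum_jj^{-\gamma}\sum_kk^{\gamma-1}\min(1,ku_j)\\
&\le\frac8{\gamma(1-\gamma)}\sum_jj^{-\gamma}u_j^{1-\gamma}
\le\frac{8H^\gamma D^{1-\gamma}}{\gamma(1-\gamma)} .
\end{align*}
Therefore
\begin{equation}\label{eq:upper}
\frac{\Lb_D}{\Lc}\le\frac{48}{\gamma(1-\gamma)^2}\Big(\frac DH\Big)^{1-\gamma}.
\end{equation}
Together with $\Lb_D\le\Lc$, this proves part (i).

\subsection{One class}

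Given $k$, let $J=\max(1,\lfloor k/H\rfloor)\ge k/(2H)$. By \eqref{eq:p0}, $kp^\circ_j\ge1/5$ for all $j\le J$. Lemma~\ref{le:zipf}(i) gives
\[
h_{p^\circ}(k)\ge\frac{F(J)}5\ge\frac{f_1}5\Big(\frac k{2H}\Big)^{1-\gamma}\ge\frac{1-\gamma}{10}\,H^{\gamma-1}F(k).
\]
Theorem~\ref{th:1} now proves the claim for $D=1$.

\subsection{Several classes}

Let $d=\lceil\log_2(m+1)/D\rceil\le3\max(1,H/D)$. For $0\le b<D$, \emph{band} $b$ consists of the files $i\in[m]$ with $2^{bd}\le i<2^{(b+1)d}$. The bands partition the library, and we ignore empty ones.

For $b\ge1$, let $p^{(b)}$ be proportional to $1/j$ on bands $b-1$ and $b$. Let $p^{(0)}$ give mass $1/2$ to file $1$ and spread the rest over band $0$ in proportion to $1/j$. The sum of $1/j$ over one band is at most $d$, so $p^{(b)}_j\ge1/(4dj)$ on the support of $p^{(b)}$. Put $P_i=p^{(b)}$ when $i$ is in band $b$. We verify \eqref{eq:cut}.

First let $I$ consist of $k\ge1$ files of a single band $b$. Then the file $K=2^{bd}+k-1$ lies in band $b$. By monotonicity of $f$ and Lemma~\ref{le:zipf}(i),
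\begin{equation}\label{eq:band1}
\sum_{i\in I}f_i\le\sum_{j=K-k+1}^Kf_j\le\frac kKF(K)\le\frac{kf_K}{1-\gamma}.
\end{equation}
We claim that
\begin{equation}\label{eq:band2}
h_{p^{(b)}}(k)\ge\frac{kf_K\,d^{\gamma-1}}{16}.
\end{equation}
If $K<d$, then $b=0$ and $k=K$. In this case $h_{p^{(0)}}(k)\ge f_1/2\ge f_1(K/d)^{1-\gamma}/2=kf_Kd^{\gamma-1}/2$.

If $K\ge d$, put $J=\lceil K/(2d)\rceil\le K/d$. We have $2J-1\le K$, and $J\ge2^{(b-1)d}$ because $2d\le2^d$. So the $J$ files $J,\dots,2J-1$ lie in the support of $p^{(b)}$. Each of them has $f_j\ge f_1(2K/d)^{-\gamma}\ge f_Kd^\gamma/2$ and $\min(1,kp_j^{(b)})\ge k/(8dJ)$. Summing over these files proves \eqref{eq:band2}.

For a general set $I$, let $k_b$ be the number of its files in band $b$. Each file $j$ lies in at most two supports, so
\[
\min\Big(1,\sum_bk_bp^{(b)}_j\Big)\ge\frac12\sum_b\min\big(1,k_bp_j^{(b)}\big).
\]
By \eqref{eq:band1} and \eqref{eq:band2}, condition \eqref{eq:cut} holds with $\rho=(1-\gamma)d^{\gamma-1}/32=\Omega(\delta)$. Both $\Lb'$ and $\Lt$ in Proposition~\ref{pr:main} are values of policies with at most $D$ classes. Hence $\Lc\le1802\,\Lb_D/\rho$, which proves part (ii).

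\section{Proof of Theorem 4}\label{app:4}

Let $m$ be so large that $H\ge16$.

\subsection{Upper bound}

Take Zipf requests with exponent $\gamma=1/\ln H\le1/2$. Then $H^\gamma=e$, and \eqref{eq:upper} with $D=1$ gives $\Lb_1/\Lc\le192e\,(\ln H)/H$.

\subsection{Achievability}

Put $\rho=(\ln H)/(12H)$. We first show that
\begin{equation}\label{eq:prefix}
\sum_{j\le K}\min(1,Kp_j^\circ)\ge\rho K\qquad\text{for }1\le K\le m .
\end{equation}
If $K\le\sqrt H$, the term $j=1$ is at least $1/5\ge\rho K$. Otherwise let $J=\lceil K/\sqrt H\rceil\le2K/\sqrt H$. For $j\ge J$ we have $K/(3jH)\le1$. By \eqref{eq:p0} the sum is at least
\[
\frac K{3H}\sum_{j=J}^K\frac1j\ge\frac K{3H}\ln\frac{\sqrt H}2\ge\rho K .
\]
Now set $f_{m+1}=0$. Summation by parts and \eqref{eq:prefix} with $K=\min(i,k)$ give
\[
h_{p^\circ}(k)=\sum_{i=1}^m(f_i-f_{i+1})\sum_{j\le i}\min(1,kp_j^\circ)
\ge\rho\sum_{i=1}^m(f_i-f_{i+1})\min(i,k)=\rho F(k).
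\]
So $\rho(p^\circ)\ge\rho$, and Theorem~\ref{th:1} completes the proof.

\section{A system without interference}\label{app:A2}

Fix Zipf requests with exponent $0<\gamma<1$, and let $m$ grow. A group of type $k$ has $k$ transmitters and $r_k=\lceil1/f_k\rceil$ receivers. Let $k$ range over the $\Theta(H)$ powers of two up to $m$, let $K$ be the largest of them, and take $K/k$ disjoint groups of type $k$. Every matching whose links stay within groups is a schedule. Then (A1) holds.

If a group caches the files $1,\dots,k$, each of them is requested in the group with probability at least $1-1/e$. Hence $\Lc=\Omega(KH)$.

Under a distribution $p$, the number of links that carry file $j$ in a group is at most the number of requests for $j$. It is also at most the number of copies of $j$, and at most the product of the two numbers. Since $r_kf_j\le2(k/j)^\gamma$, its expectation is at most
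\[
\min\big\{\,2(k/j)^\gamma,\ \ 2kp_j\min(1,(k/j)^\gamma)\,\big\}.
\]
Put $\Lambda=H^{1/(1-\gamma)}$. By the first bound, the files $j\le k/\Lambda$ contribute $O(k/H)$ per group, and so $O(K)$ in total. By the second bound, the other files contribute at most
\[
2K\sum_jp_j\sum_{k<\Lambda j}\min(1,(k/j)^\gamma)=O(K\log\Lambda).
\]
Thus $\Lc/\Lb_1=\Omega(H/\log H)$. Theorems \ref{th:1}(ii) and \ref{th:3}(ii) are therefore false without (A2).

\section{Some preliminary lemmas}

For a set $G$ of links, the \emph{row} of $v$ is $G_v=\{t:(v,t)\in G\}$.

\begin{lemma}\label{le:phi}
Assume (A1).
\begin{itemize}
\item[i)] $\Phi(G)\le\Phi(G\cup G')\le\Phi(G)+\Phi(G')$. If all links of $G'$ share a receiver, or all share a transmitter, then $\Phi(G')\le1$.
\item[ii)] Let $G$ and $G'$ be random sets of links, each with independent rows. Suppose that
\[
\Pr[G_v\cap B\ne\emptyset]\le\Pr[G'_v\cap B\ne\emptyset]\qquad\text{for all }v\in V,\ B\subseteq T .
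\]
Then $E[\Phi(G)]\le E[\Phi(G')]$. The same holds with the roles of $V$ and $T$ exchanged.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} A schedule in $G\cup G'$ splits into a schedule in $G$ and a schedule in $G'$. With (A1) this gives part (i).

For part (ii), take $G$ and $G'$ independent and replace the rows of $G$ by those of $G'$ one at a time, as in McDiarmid's comparison arguments \cite{McD}. When row $v$ is replaced, condition on the other rows, which form a set $G_0$ of links. Let
\[
B=\{t:\Phi(G_0\cup\{(v,t)\})>\Phi(G_0)\}.
\]
A schedule uses at most one link of row $v$. So the value of $\Phi$ is $\Phi(G_0)+1$ if this row meets $B$, and $\Phi(G_0)$ otherwise. The replacement therefore does not decrease the expectation. \hfill$\square$

\begin{lemma}\label{le:zipf}
Let $f$ be Zipf with exponent $0<\gamma<1$.
\begin{itemize}
\item[i)] $kf_k=f_1k^{1-\gamma}\le F(k)\le kf_k/(1-\gamma)$ for $1\le k\le m$.
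\item[ii)] For $u\ge0$, $\displaystyle\sum_{k\in\{1,2,4,\dots\}}k^{\gamma-1}\min(1,ku)\le\frac{2u^{1-\gamma}}{\gamma(1-\gamma)}$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Part (i) follows from $k^{1-\gamma}\le\sum_{j\le k}j^{-\gamma}\le\int_0^kx^{-\gamma}dx$. In part (ii) we may assume $u>0$. Every term is at most $u^{1-\gamma}$. Moving away from $k=1/u$, the terms with $k\le1/u$ decrease with ratio $2^{-\gamma}$, and the others with ratio $2^{-(1-\gamma)}$. Sum the two geometric series and use $1-2^{-x}\ge x/2$ on $[0,1]$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{GDM}
N.~Golrezaei, A.~G. Dimakis, and A.~F. Molisch, ``Scaling behaviors of wireless device-to-device communications with distributed caching,'' arXiv:1208.1290, 2012.

\bibitem{JCM}
M.~Ji, G.~Caire, and A.~F. Molisch, ``The throughput-outage tradeoff of wireless one-hop caching networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015. arXiv:1312.2637.

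\bibitem{LMJ}
M.-C. Lee, A.~F. Molisch, and M.~Ji, ``Throughput-outage scaling behaviors for wireless single-hop D2D caching networks with physical model -- analysis and derivations,'' arXiv:2106.00300, 2021.

\bibitem{GK}
P.~Gupta and P.~R. Kumar, ``The capacity of wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, pp.~388--404, 2000.

\bibitem{femto}
K.~Shanmugam, N.~Golrezaei, A.~G. Dimakis, A.~F. Molisch, and G.~Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013. arXiv:1109.4179.

\bibitem{MAN}
M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, 2015. arXiv:1301.5848.

\bibitem{PP}
J.~Park and H.~T. Pham, ``On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes,'' \emph{Ann. of Math.}, vol.~199, 2024. arXiv:2204.10309.

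\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, pp.~795--815, 2021.

\bibitem{McD}
C.~McDiarmid, ``Clutter percolation and random graphs,'' \emph{Math. Programming Stud.}, vol.~13, pp.~17--25, 1980.

\end{thebibliography}
\end{document}
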